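\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,natbib,bbm,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gJ}{\mathcal{J}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\sU}{\mathbb{U}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Leb}{\mathsf{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Distribution-Free Oracle Inequality for Minimum-Volume Optimal Transport Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
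\maketitle

\begin{abstract}
Conformal prediction sets built from optimal transport (OT) ranks depend on the ground cost. Zhang et al.\ (2026) proposed learning a Mahalanobis cost that makes these sets small. Their optimality guarantee is asymptotic, and it assumes a uniformly consistent estimate of the volume objective, Lipschitz transport maps, compact support and a unique optimal metric. We modify their procedure and prove a finite-sample guarantee that needs none of these conditions. Our sets retain marginal coverage. For every score distribution on a ball of $\R^d$, their expected volume exceeds that of the best Mahalanobis OT region by $O(n^{-1/d})$ when $d\ge3$ and by $O(n^{-1/2}\log n)$ when $d=2$. The same bound holds for unbounded scores outside an event of exponentially small probability. A lower bound for all valid procedures shows that the rate is minimax optimal for $d\ge3$, and optimal up to the logarithm for $d=2$. When the optimal metric is identifiable, we also recover it and its oracle region, under weaker conditions than before.
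\end{abstract}

\section{Introduction}

Given exchangeable observations $\{(X_i,Y_i)\}_{i=1}^{n+1}$ with $Y_{n+1}$ hidden, conformal prediction \citep{vovk2005} returns a set satisfying
\[
\sP\{Y_{n+1}\in\gC(X_{n+1})\}\ge1-\alpha
\]
at a prescribed level $\alpha\in(0,1)$, whatever the data distribution. We consider responses in $\R^d$, $d\ge2$, and ask how small such a set can be made.

Optimal transport supplies a flexible family of shapes. Let $\gP$ be the law of the residual score $S=Y-\widehat\mu(X)$ for a fixed pretrained predictor $\widehat\mu$. One transports $\gP$ to a reference law $\gQ$ on the unit ball and accepts the scores that land near the origin \citep{chernozhukov2017,hallin2021}. The accepted region changes with the cost $c_M(s,u)=(s-u)^\top M(s-u)$. Writing $\gJ(M)$ for its volume, the minimum-volume OT conformal prediction (MV-OTCP) method of \citet{zhang2026} aims at the minimizer $M^\star$ of $\gJ$ over a class $\gM_0$ of metrics. Their main optimality result (Theorems 3.2 and 3.3 there) states that the learned metric converges to $M^\star$ and that the learned and oracle sets disagree on the test point with vanishing probability.

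That result has three limitations. It assumes that the fitted transport maps estimate $\gJ$ uniformly well. It requires the population maps to be Lipschitz in both the score and the metric. Finally, it gives no rate for the final set and no bound on its volume, since a set of small probability can have large Lebesgue measure.

We remove these limitations with a variant that we call \emph{relaxed} MV-OTCP (RMV-OTCP). It minimizes volume jointly over the metric and over all reference point clouds that pass a goodness-of-fit test, and it adds a small random ridge to the transport potential before calibration. For $N$ estimation points, put
\[
r_N=N^{-1/d}\quad(d\ge3),\qquad r_N=N^{-1/2}\log N\quad(d=2).
\]
We make three contributions.
\begin{itemize}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item We prove a finite-sample oracle inequality (Theorem~\ref{thm:oracle}). With $n$ calibration points, for \emph{every} $\gP$ on a ball of radius $R$,
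\[
\E\,\Leb\{\widehat\gC(X_{n+1})\}\le\inf_{M\in\gM_0}\gJ(M)+O\{R^d(r_N+n^{-1/2})\}.
\]
The implied constant does not depend on $\gP$, which need not have a density. The theorem also covers unbounded scores.
\item We show that no valid procedure improves on the order $(N+n)^{-1/d}$, even when the optimal transport map is bi-Lipschitz (Theorem~\ref{thm:lower}).
\item We obtain the consistency conclusions of \citet{zhang2026} without their plug-in, Lipschitz and compactness assumptions. For our set, agreement with the oracle holds in Lebesgue measure as well (Theorem~\ref{thm:consistency}).
\end{itemize}

\section{Related work}

Two lines of work bear directly on our results.

\textbf{Transport-based conformal prediction.}
\citet{thurin2025} and \citet{klein2025} calibrate a fitted transport map by sample splitting, and \citet{ndiaye2025} gives a full-conformal assignment construction. \citet{kondratyev2025} show that population transport regions have minimum volume under a radiality condition. Learning the ground metric and the benchmark $\inf_M\gJ(M)$ are due to \citet{zhang2026}. Rates for estimating transport maps are available under Lipschitz assumptions \citep{deb2021} and for compactly supported laws with a bounded source density \citep{cazelles2026}. They concern the map rather than the volume of a calibrated set. Volumes of empirical quantile regions are used by \citet{beirlant2019}, and our consistency proof begins with the same compactness argument as theirs, which rests on \citet{mccann1995}. We know of no earlier finite-sample bound on the excess volume of an OT conformal set.

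\textbf{Volume guarantees.}
Minimizing volume under an empirical mass constraint is a classical idea \citep{polonik1997,scott2006}. \citet{scott2006} obtain the rate $(\log n/n)^{1/d}$ for bounded densities under a box-counting condition on the boundary of the optimal set. Conformal sets based on density estimates are analyzed by \citet{lei2013} and \citet{ohn2026}, and \citet{braun2025} optimize over norm-based shapes. The closest distribution-free result is that of \citet{gao2025}. They prove that unrestricted volume optimality is impossible, and they compete with classes of finite VC dimension at a slightly higher coverage level. Transport regions have infinite VC dimension and can have very rough boundaries (Example~\ref{ex:star}), so these results do not cover our benchmark.

\section{Relaxed minimum-volume OTCP}

\subsection{Recap of MV-OTCP}

Let $\sB(r)$ and $\sS(r)$ be the closed ball and the sphere of radius $r$ about the origin, let $\sU$ be the open unit ball, and let $v_d=\Leb(\sU)$. Put $F_Q(r)=\gQ\{\sB(r)\}$ and $q=F_Q^{-1}(1-\alpha)$. Throughout, $\gQ$ has a density $f_Q$, its support is $\sB(1)$, and
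\begin{equation}\label{eq:FQ}
F_Q(q)-F_Q(r)\le L_Q(q-r),\qquad 0\le r\le q,
\end{equation}
for some $L_Q<\infty$. This holds whenever $F_Q$ is continuously differentiable near $q$, so up to scale it covers the reference laws in the theory of \citet{zhang2026}. For $0<\underline\lambda\le1\le\overline\lambda$, the metric class is
\[
\gM_0=\{M=M^\top:\ \underline\lambda I\preceq M\preceq\overline\lambda I,\ \det M=1\}.
\]

MV-OTCP learns a metric $\widehat M$ on an estimation sample. It then matches the calibration scores and a trial score to independent draws $U_1,\ldots,U_{n+1}\sim\gQ$, by an optimal assignment for $c_{\widehat M}$ with permutation-equivariant tie-breaking. The trial response is accepted if the norm of its match is at most the empirical $(1-\alpha)$-quantile of the $\|U_i\|$. We denote this set by $\widehat\gC^{\rm MV}(x)$.

\subsection{Population volume for arbitrary score laws}

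Let $\gP$ be any Borel probability measure on $\R^d$. By the theorem of \citet{mccann1995}, for each $M\in\gM_0$ there is a convex $g_M:\sU\to\R$ with $(\nabla g_M)_\#\gQ=M_\#\gP$, and its gradient is $\gQ$-a.e.\ unique. Since $\gQ$ has full support, $g_M$ is unique up to a constant. When second moments exist, $G_M=M^{-1}\nabla g_M$ is the $c_M$-optimal map from $\gQ$ to $\gP$. With $\partial$ denoting the subdifferential, define
\[
\gA_M=M^{-1}\partial g_M(\sB(q)),\qquad \gC_M(x)=\widehat\mu(x)+\gA_M,\qquad \gJ(M)=\Leb(\gA_M).
\]
The set $\gA_M$ is compact and $\gP(\gA_M)\ge1-\alpha$. \citet{zhang2026} take $g_M$ to be twice differentiable (their potential is $g_M\circ M^{-1/2}$). In that case $\gA_M=G_M(\sB(q))$ is their oracle region and $\gJ$ is their objective.

Our procedure takes a scale $R>0$ as input, which only has to be large enough.

\begin{assumption}\label{ass:R}
$\gP\{\sB(R)\}\ge1-\alpha/2$, and $\gA_M\subseteq\sB(R)$ for all $M\in\gM_0$.
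\end{assumption}

\begin{lemma}[Choice of scale]\label{lem:R}
Every $\gP$ satisfies Assumption~\ref{ass:R} for all sufficiently large $R$. If $\gP$ is supported in $\sB(R)$, the assumption holds with that $R$.
\end{lemma}

The next example shows why a uniform law of large numbers over transport regions is not available.

\begin{example}[Star-shaped regions]\label{ex:star}
For a continuous $\lambda:\sS(1)\to(0,\infty)$, let $g(u)=\max_{\|\theta\|=1}\lambda(\theta)(\ip{u}{\theta}-q)_+$. This convex function vanishes on $\sB(q)$, and $\partial g(q\theta)$ is the segment from $0$ to $\lambda(\theta)\theta$. Hence $\partial g(\sB(q))$ is the star-shaped set with radial function $\lambda$. Such a set can contain any given finite sample while having arbitrarily small volume.
\end{example}

\subsection{Metric estimation and conformal calibration}

Let $S_1',\ldots,S_N'$ be the estimation scores, with empirical law $\gP_N$. Call a pair $(M,g)$, with $M\in\gM_0$ and $g:\sU\to\R$ convex, \emph{admissible} if $M^{-1}\partial g(\sB(q))\subseteq\sB(R)$ and there are points $V_1,\ldots,V_N\in\sU$ such that
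\begin{equation}\label{eq:admissible}
MS_i'\in\partial g(V_i)\ \text{ for all }i,\qquad
\sup_{B}\Big|\frac1N\sum_{i=1}^N\one\{V_i\in B\}-\gQ(B)\Big|\le r_N.
\end{equation}
The supremum is over all closed Euclidean balls. The first condition says that $S_i'\mapsto V_i$ is a $c_M$-optimal assignment with potential $g$. The second says that the cloud $V_{1:N}$ resembles a sample from $\gQ$. The unobserved population ranks of the estimation scores form such a cloud with high probability, and the true potential $g_M$ is then itself a candidate. This is why no plug-in error appears below.

Set $L=\overline\lambda R$. Choose an admissible pair $(\widehat M,\widehat g)$ with
\begin{equation}\label{eq:estimator}
\Leb\{\partial\widehat g(\sB(q))\}\le\inf_{(M,g)\text{ admissible}}\Leb\{\partial g(\sB(q))\}+L^d/N,
\end{equation}
and take $(I,0)$ if there is no admissible pair. The constraints and the objective are Borel when convex functions carry the topology of locally uniform convergence. A universally measurable choice therefore exists \citep[Proposition 7.50]{bertsekas1978}.

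For $t\ge0$ and $0\le r<1$, define the ridge potential and its regions by
\[
g^{t}(u)=g(u)+\frac t2\|u\|^2,\qquad
\gA_{M,g}(r,t)=\{s\in\sB(R):Ms\in\partial g^{t}(\sB(r))\}.
\]
We use $m=\lceil d^{-1}\log_2N\rceil$ ridge levels $t_k$ with weights $w_k$:
\begin{equation}\label{eq:weights}
t_k=2^{1-k}L,\qquad w_k=\frac{2^{kd/2}}{\sum_{j=1}^m2^{jd/2}},\qquad k=1,\ldots,m.
\end{equation}
For $s\in\gA_{\widehat M,\widehat g}(q,t_k)$, strict convexity gives a unique $u$ with $\widehat Ms\in\partial\widehat g^{\,t_k}(u)$. This is the transport rank $\widehat T_k(s)$. For $\xi\in(0,1)$, define the score
\[
\widehat\rho(s;k,\xi)=
\begin{cases}
\|\widehat T_k(s)\|,& s\in\gA_{\widehat M,\widehat g}(q,t_k),\\
1+\xi,& s\in\sB(R)\setminus\gA_{\widehat M,\widehat g}(q,t_k),\\
2+\|s\|,& s\notin\sB(R).
\end{cases}
\]
Let $S_1,\ldots,S_n$ be the calibration scores. For $i=1,\ldots,n+1$, independently draw $K_i$ with $\sP(K_i=k)=w_k$ and $\xi_i\sim\operatorname{Unif}(0,1)$. Let $\widehat q$ be the $\kappa$th smallest element of $\{\widehat\rho(S_i;K_i,\xi_i)\}_{i=1}^n\cup\{\infty\}$, counted with multiplicity, where $\kappa=\lceil(n+1)(1-\alpha)\rceil$. The RMV-OTCP set is
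\[
\widehat\gC(x)=\widehat\mu(x)+\widehat\gA,\qquad
\widehat\gA=\{s:\widehat\rho(s;K_{n+1},\xi_{n+1})\le\widehat q\}.
\]
The second branch of the score repairs a small coverage deficit at a proportional cost in expected volume. Enlarging the rank radius beyond $q$ would not do so, because the volume may jump there.

\begin{theorem}[Marginal coverage for RMV-OTCP]\label{thm:coverage}
If $\{(X_i,Y_i)\}_{i=1}^{n+1}$ are exchangeable and independent of the estimation sample, then $\sP\{Y_{n+1}\in\widehat\gC(X_{n+1})\}\ge1-\alpha$ for every choice of $R$.
\end{theorem}

\subsection{Theoretical results of RMV-OTCP}

From now on the estimation, calibration and test observations are i.i.d. The letters $C$ and $c$ denote positive constants that depend only on $(d,\alpha,\gQ)$.

\begin{theorem}[Volume oracle inequality]\label{thm:oracle}
Under Assumption~\ref{ass:R}, for all $N\ge2$ and $n\ge8/\alpha$,
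\begin{align*}
\E\,\Leb\{\widehat\gC(X_{n+1})\}\le{}&\inf_{M\in\gM_0}\gJ(M)+C(\overline\lambda R)^d\,(r_N+n^{-1/2})\\
&+Ce^{-n\alpha^2/8}\,\E\big[\|S\|^d\one\{\|S\|>R\}\big].
\end{align*}
The last term can be deleted if the expectation on the left is restricted to the event $\{\widehat q\le2\}$, which has probability at least $1-e^{-n\alpha^2/8}$. Moreover, with probability at least $1-C(r_N+n^{-1/2})$, the set $\widehat\gA$ is the transport region $\gA_{\widehat M,\widehat g}(\min\{\widehat q,q\},t_{K_{n+1}})$.
\end{theorem}

In the compactly supported setting of \citet{zhang2026}, any $R$ that bounds the support is allowed and the last term is zero. The oracle is taken at the same level $1-\alpha$ as the prediction set. The score law may have atoms or a disconnected support, the transport maps may be discontinuous, and the infimum need not be attained.

The proof rests on a sandwich property. Although the regions form a very large class, a family of log-cardinality $O(h^{-(d-1)})$ always contains a set lying between $\gA_{M,g}(q(1-h),0)$ and $\gA_{M,g}(q,hL)$. Shrinking the radius costs $O(h+r_N)$ in guaranteed empirical mass, by \eqref{eq:admissible}, and adding the ridge costs $O(hL^d)$ in volume. The added layer may carry a lot of probability, which would spoil a standard chaining bound. The random ridge turns that probability into extra coverage, which cancels the variance terms.

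\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that $f_Q$ is bounded away from zero on $\sU$ and bounded on $\{\|u\|\ge q/2\}$. For every $R>0$ and every integer $\nu\ge1$, there is a finite family $\mathfrak P$ of absolutely continuous laws on $\sB(R)$, each with a bi-Lipschitz map $G_I$, with the following property. Let $\widetilde\gA$ be any possibly randomized set computed from $\nu$ i.i.d.\ scores such that $\E\,\gP(\widetilde\gA)\ge1-\alpha$ for all $\gP\in\mathfrak P$. Then
\[
\max_{\gP\in\mathfrak P}\Big\{\E\,\Leb(\widetilde\gA)-\inf_{M\in\gM_0}\gJ(M)\Big\}\ge cR^d\nu^{-1/d}.
\]
\end{theorem}

The condition on $f_Q$ holds for the uniform and the spherical uniform reference laws. Fix $\gM_0$ and split $\nu$ observations evenly between estimation and calibration. Theorems~\ref{thm:oracle} and~\ref{thm:lower} then show that the minimax excess volume over all laws on $\sB(R)$ is of exact order $R^d\nu^{-1/d}$ for $d\ge3$. For $d=2$ the two bounds differ by a factor $\log\nu$.

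Recovering a particular oracle set requires that set to be identifiable.

\begin{assumption}\label{ass:ident}
(i) $\gP$ is absolutely continuous. (ii) $\Leb\{\partial g_M(\sS(q))\}=0$ for each $M\in\gM_0$. (iii) $\gJ$ has a unique minimizer $M^\star$ in $\gM_0$.
\end{assumption}

All three parts follow from the hypotheses of \citet[Theorem 3.3]{zhang2026}. In particular, (ii) holds when $g_M$ is twice differentiable, because differentiable maps send null sets to null sets. We do not use their Assumption 3.1(i)--(ii) on the objective and its estimate, or the compact support of $\gP$ and the two Lipschitz conditions in their Assumption 3.2(ii)--(iii).

\begin{theorem}[Recovery of the oracle]\label{thm:consistency}
Under Assumptions~\ref{ass:R} and~\ref{ass:ident}, the following hold as $N,n\to\infty$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\E\|\widehat M-M^\star\|_F\to0$.
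\item $\sP\{Y_{n+1}\in\widehat\gC(X_{n+1})\triangle\gC_{M^\star}(X_{n+1})\}\to0$, and $\Leb(\widehat\gA\triangle\gA_{M^\star})\to0$ in probability.
\item $\sP\{Y_{n+1}\in\widehat\gC^{\rm MV}(X_{n+1})\triangle\gC_{M^\star}(X_{n+1})\}\to0$, where the assignment set $\widehat\gC^{\rm MV}$ uses the metric from \eqref{eq:estimator}.
\end{enumerate}
\end{theorem}

\section{Discussion}

The volume of the best Mahalanobis transport region can be attained with finite-sample coverage and without regularity of the score law, and the optimal excess is of order $n^{-1/d}$ for $d\ge3$. Three questions remain. The logarithmic gap for $d=2$ is open. The program \eqref{eq:estimator} is nonconvex and we give no efficient algorithm for it, although the proof applies to any admissible pair, with its optimization error added to the bound. Finally, our rate is proved for the randomized split set $\widehat\gC$. For the assignment set $\widehat\gC^{\rm MV}$ we prove consistency only.

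\appendix
\section{Proofs}

We use standard facts about a convex $g:\sU\to\R$ \citep[Sections 23--25]{rockafellar1970}. We have $z\in\partial g(u)$ exactly when $u$ maximizes $\ip{z}{\cdot}-g$ over $\sU$, and $\partial g^t(u)=\partial g(u)+tu$. The map $\partial g$ is monotone and sends compact sets to compact sets. The gradient is continuous on the set where it exists, and $\partial g(u)$ is the convex hull of the limits of gradients at points tending to $u$.

\subsection{Proof of Lemma~\ref{lem:R}}

\begin{proof}
Let $0\ne p\in\partial g_M(u)$ with $\|u\|\le q$, and put $\epsilon=(1-q)/4$. The ball $B$ of radius $\epsilon$ about $u+2\epsilon p/\|p\|$ lies in $\sU$. For almost every $v\in B$, monotonicity gives
\[
3\epsilon\|\nabla g_M(v)\|\ge\ip{\nabla g_M(v)}{v-u}\ge\ip{p}{v-u}\ge\epsilon\|p\|.
\]
By full support and compactness, every ball of radius $\epsilon$ centered in $\sB(1)$ has $\gQ$-mass at least $c$. Hence $\gP\{\|S\|\ge\|p\|/(3\overline\lambda)\}\ge c$. This bounds $\|p\|$, and therefore $\|M^{-1}p\|$, uniformly over $\gM_0$. The first claim follows.

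If $\gP$ is supported in $\sB(R)$, then $\nabla g_M$ lies in the closed convex set $M\sB(R)$ on a dense set. By continuity it does so wherever it exists, and thus $\partial g_M(\sU)\subseteq M\sB(R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coverage}}

\begin{proof}
Given the estimation sample, the $n+1$ values $\widehat\rho(S_i;K_i,\xi_i)$ are exchangeable. With probability at least $\kappa/(n+1)\ge1-\alpha$, the last one is at most their $\kappa$th order statistic, which is at most $\widehat q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

We need three lemmas. For a convex $g:\sU\to\R$ and $0<r<1$, write
\[
\psi_r(z)=\max_{\|u\|=r}\{\ip{z}{u}-g(u)\}.
\]
Part (iii) below is a Steiner-type bound; compare \citet{colesanti2000}. Our direct proof uses the exterior rays of a quantile region, which appear in \citet{delbarrio2019}.

\begin{lemma}[Geometry of ridge regions]\label{lem:geometry}
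Let $g:\sU\to\R$ be convex, $t\ge0$ and $0<r<q$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The set $\partial g^t(\sB(q))$ is nondecreasing in $t$.
\item If $z\in\partial g(\sB(r))$, then $\psi_q(z)-\psi_r(z)\le0$. If $z\notin\partial g^t(\sB(q))$, then $\psi_q(z)-\psi_r(z)>tq(q-r)$.
\item The set $E=\{z\in\sB(L):z\in\partial g^t(\sB(q)),\ z\notin\partial g(\sB(q))\}$ satisfies $\Leb(E)\le2^dv_dL^{d-1}t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$, and put $\ell(u)=\ip{z}{u}-g(u)$ and $\phi(a)=\max_{\sB(a)}\ell$. The function $\phi$ is continuous, concave and nondecreasing on $[0,1)$. For $0<a<1$,
\[
\max_{u\in\sB(a)}\{\ell(u)-t\|u\|^2/2\}=\max_{0\le b\le a}\{\phi(b)-tb^2/2\}.
\]
So $z\in\partial g^t(\sB(a))$ exactly when the concave function $\phi(b)-tb^2/2$ attains its supremum over $[0,1)$ within $[0,a]$. In terms of the right derivative,
\begin{equation}\label{eq:criterion}
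z\in\partial g^t(\sB(a))\iff\phi'(a+)\le ta.
\end{equation}
This proves (i).

For (ii), suppose that $\ell$ has a global maximizer $u_0\in\sB(r)$. The segment from $u_0$ to any $v\in\sS(q)$ meets $\sS(r)$ at a point where $\ell\ge\ell(v)$, by concavity. Thus $\psi_r(z)\ge\psi_q(z)$. If instead $\phi'(q+)>tq$, then $\phi$ is strictly increasing on $[0,q]$. It follows that $\psi_a(z)=\phi(a)$ for $0<a\le q$, and concavity gives $\phi(q)-\phi(r)>tq(q-r)$.

For (iii), assume $t>0$. Let $z\in E$ and $\tau=\phi'(q+)/q\in(0,t]$. By \eqref{eq:criterion}, $z=p+\tau u$ with $p\in\partial g(u)$ and $\|u\|\le q$. In fact $\|u\|=q$. Otherwise \eqref{eq:criterion} at a radius $a\in(\|u\|,q)$ would give $\phi'(q+)\le\phi'(a+)\le\tau a<\tau q$.

For any $b>0$, the point $u$ is the unique maximizer of $\ip{p+bu}{\cdot}-g$ over $\sB(q)$. Indeed, it maximizes $\ip{p}{\cdot}-g$ and uniquely maximizes $\ip{u}{\cdot}$ there. Taking $b=\tau$ shows that $u=u(z)$ is determined by $z$. As a unique maximizer, $u(z)$ is continuous and monotone in $z\in E$. The maps
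\[
\Phi_j(z)=z+jt\,u(z),\qquad j=0,\ldots,\lfloor L/t\rfloor,
\]
therefore satisfy $\|\Phi_j(z)-\Phi_j(z')\|\ge\|z-z'\|$. Each $\Phi_j(E)$ is thus a $\sigma$-compact subset of $\sB(2L)$ of volume at least $\Leb(E)$.

These images are disjoint. Suppose that $\Phi_j(z)=\Phi_{j'}(z')$ with $j<j'$. Uniqueness of the maximizer gives $u(z)=u(z')=u$. Writing $z'=p'+\tau'u$ as above, we obtain
\[
p'+\tau'u=z'=p-\{(j'-j)t-\tau\}u,
\]
where $\tau'>0$ and $(j'-j)t-\tau\ge0$. So $z'$ lies on the segment $[p',p]\subseteq\partial g(u)$, contradicting $z'\in E$. There are at least $L/t$ images, whence $(L/t)\Leb(E)\le v_d(2L)^d$.
\end{proof}

\begin{lemma}[Finite sandwich families]\label{lem:sandwich}
For each $h\in(0,1/2]$ there is a nonrandom finite family $\mathfrak A_h$ of Borel sets, with $\log|\mathfrak A_h|\le Ch^{-(d-1)}$, such that for every $M\in\gM_0$ and every convex $g:\sU\to\R$ some $A\in\mathfrak A_h$ satisfies
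\[
\gA_{M,g}(q(1-h),0)\subseteq A\subseteq\gA_{M,g}(q,hL).
\]
\end{lemma}

\begin{proof}
Dividing scores and potentials by $L$, we may take $L=1$. Then $\|Ms\|\le1$ for $s\in\sB(R)$.

\textbf{Step 1: Cover the spherical conjugates.}
Let $\mathcal F$ consist of the functions $\beta(z)=\max_{\|\theta\|=1}\{\ip{z}{\theta}-b(\theta)\}$, with $b$ continuous and $\min b=0$. Each is $1$-Lipschitz and vanishes at the origin. The set $\{\beta\le1\}$ is the intersection of the halfspaces $\ip{z}{\theta}\le1+b(\theta)$. For $\|z\|\le1$, the distance from $z$ to its complement is therefore $1-\beta(z)$, which lies in $[0,2]$. This distance is unchanged if the set is replaced by the convex body $\Gamma=\{\beta\le1\}\cap\sB(3)$. With $h_\Gamma$ the support function of $\Gamma$, we get
\[
1-\beta(z)=\min_{\|\theta\|=1}\{h_\Gamma(\theta)-\ip{z}{\theta}\},\qquad\|z\|\le1.
\]
The right side is $1$-Lipschitz in $\Gamma$ for the Hausdorff distance. By \citet{bronshtein1976}, for $0<\epsilon\le1$ the convex bodies in $\sB(3)$ have a Hausdorff $\epsilon$-net of log-cardinality at most $C\epsilon^{-(d-1)/2}$. The same bound therefore holds for $\mathcal F$ in the supremum norm on $\sB(1)$.

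\textbf{Step 2: Discretize a separating function.}
Put $r=q(1-h)$ and $\delta=q^2h^2<1$. Since $\{\psi_a-\psi_a(0)\}/a\in\mathcal F$, we have $\psi_q-\psi_r=q\beta_1-r\beta_2+\gamma$ with $\beta_1,\beta_2\in\mathcal F$ and $\gamma\in\R$. Let $\gamma'$ be the point of $[-3,3]$ nearest to $\gamma$, and set
\[
D(s)=q\beta_1(Ms)-r\beta_2(Ms)+\gamma',\qquad s\in\sB(R).
\]
If $\gamma'\ne\gamma$, then $D(s)$ and $(\psi_q-\psi_r)(Ms)$ are both at least $1$ or both at most $-1$. In every case, Lemma~\ref{lem:geometry}(ii) with $t=h$ gives
\[
D\le0\ \text{ on }\gA_{M,g}(r,0),\qquad D>\delta\ \text{ on }\sB(R)\setminus\gA_{M,g}(q,h).
\]
Replace $\beta_1$, $\beta_2$, $\gamma'$ and $RM$ by nearest elements of fixed $(\delta/10)$-nets. For $RM$ we use a net of the operator-norm unit ball. The resulting function $\widetilde D$ is within $\delta/2$ of $D$ on $\sB(R)$, so $A=\{s\in\sB(R):\widetilde D(s)\le\delta/2\}$ has the required inclusions. The logarithm of the number of possible $\widetilde D$ is at most $C\delta^{-(d-1)/2}+C\log(e/\delta)\le Ch^{-(d-1)}$.
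\end{proof}

The weights in \eqref{eq:weights} satisfy $c\,2^{kd/2}N^{-1/2}\le w_k\le2^{kd/2}N^{-1/2}$. Consequently,
\begin{equation}\label{eq:sums}
\sum_{k=1}^m w_k2^{-k}+\sum_{k=1}^m\frac{2^{k(d-1)}}{Nw_k}\le CN^{-1/2}\sum_{k=1}^m2^{k(d/2-1)}\le Cr_N.
\end{equation}
The next proof uses chaining with a negative quadratic offset, a device familiar from least squares theory \citep{liang2015}. Here the random ridge supplies the offset.

\begin{lemma}[One-sided uniform deviation]\label{lem:chaining}
For every $\gP$ there is a function $Z\ge0$ of the estimation sample, with $\E Z\le Cr_N$, such that simultaneously for all $M\in\gM_0$ and all convex $g:\sU\to\R$,
\[
\sum_{k=1}^m w_k\gP\{\gA_{M,g}(q,t_k)\}\ge\sum_{k=1}^m w_k\gP_N\{\gA_{M,g}(q(1-2^{-k}),0)\}-Z.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Bound the offset increments.}
Write $\mathfrak A^{k}=\mathfrak A_{2^{-k}}$ and $Z_1=\max_{A\in\mathfrak A^{1}}|(\gP_N-\gP)(A)|$. Since $|\mathfrak A^1|\le C$, we have $\E Z_1\le CN^{-1/2}$. For $2\le k\le m$, put $\eta_k=w_{k-1}/2$ and
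\[
Z_k=\max_{A\in\mathfrak A^{k},\,A'\in\mathfrak A^{k-1}}\big[(\gP_N-\gP)(\one_A-\one_{A'})-\eta_k\gP(A\triangle A')\big]_+.
\]
For $f=\one_A-\one_{A'}$ we have $\gP f^2=\gP(A\triangle A')$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\gP e^{\eta_kf}\le\exp(\eta_k\gP f+\eta_k^2\gP f^2)$. By independence,
\[
\E\exp\big[N\eta_k\{(\gP_N-\gP)f-\eta_k\gP f^2\}\big]\le1.
\]
Hence $\E e^{N\eta_kZ_k}\le1+|\mathfrak A^k||\mathfrak A^{k-1}|$, and Jensen's inequality yields $\E Z_k\le C2^{k(d-1)}/(Nw_k)$. By \eqref{eq:sums}, $Z=\sum_{k=1}^mZ_k$ has $\E Z\le Cr_N$.

\textbf{Step 2: Cancel the offsets.}
Fix $(M,g)$ and choose $A_k\in\mathfrak A^k$ by Lemma~\ref{lem:sandwich}. Put
\[
p_k=\gP\{\gA_{M,g}(q,t_k)\},\qquad x_k=p_k-\gP(A_k).
\]
By Lemma~\ref{lem:geometry}(i), $x_k\ge0$ and $p_k$ is nonincreasing in $k$. For $k\ge2$, both $A_k$ and $A_{k-1}$ are contained in $\gA_{M,g}(q,t_k)$, so
\[
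\gP(A_k\triangle A_{k-1})\le\{p_k-\gP(A_k)\}+\{p_k-\gP(A_{k-1})\}\le x_k+x_{k-1}.
\]
Telescoping from $A_1$ gives, for every $k$,
\[
(\gP_N-\gP)(A_k)\le Z+\sum_{j=2}^m\eta_j(x_j+x_{j-1})\le Z+\sum_{j=1}^mw_jx_j.
\]
The last step holds because the coefficient of $x_j$ is at most $(w_{j-1}+w_j)/2\le w_j$, with $w_0=0$. Averaging over $k$ with weights $w_k$,
\[
\sum_kw_k\gP_N(A_k)\le Z+\sum_kw_k\{\gP(A_k)+x_k\}=Z+\sum_kw_kp_k.
\]
Since $A_k\supseteq\gA_{M,g}(q(1-2^{-k}),0)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\textbf{Step 1: Show that the true potential is admissible.}
Fix $M\in\gM_0$, and let $\Omega_M$ be the event that $(M,g_M)$ is admissible. The estimation sample can be realized as $S_i'=M^{-1}\nabla g_M(V_i)$ with $V_i$ i.i.d.\ from $\gQ$. Closed balls have VC dimension at most $d+2$. Assumption~\ref{ass:R} and the Vapnik--Chervonenkis inequality \citep[Chapters 12--13]{devroye1996} give
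\begin{equation}\label{eq:VC}
\sP(\Omega_M^c)\le\epsilon_N:=8(N+1)^{d+2}e^{-Nr_N^2/32}.
\end{equation}
The sequence $\epsilon_N$ decays faster than any power of $N$, so it is summable and at most $Cr_N$. On $\Omega_M$, combining \eqref{eq:estimator}, Lemma~\ref{lem:geometry}(iii) and $\det\widehat M=\det M=1$ yields
\begin{equation}\label{eq:volume}
\Leb\{\gA_{\widehat M,\widehat g}(q,t)\}\le\gJ(M)+L^d/N+2^dv_dL^{d-1}t,\qquad t\ge0.
\end{equation}

\textbf{Step 2: Bound the coverage deficit before calibration.}
Let $p=\sum_kw_k\gP\{\gA_{\widehat M,\widehat g}(q,t_k)\}$ and $\Delta=(1-\alpha-p)_+$. On $\Omega_M$ the fitted pair is admissible; let $\widehat V_{1:N}$ be a cloud that certifies this. If $\|\widehat V_i\|\le r\le q$, then $S_i'\in\gA_{\widehat M,\widehat g}(r,0)$. By \eqref{eq:admissible} and \eqref{eq:FQ},
\[
\gP_N\{\gA_{\widehat M,\widehat g}(q(1-2^{-k}),0)\}\ge1-\alpha-L_Q2^{-k}-r_N.
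\]
Lemma~\ref{lem:chaining} and \eqref{eq:sums} now give
\[
\E\Delta\le\epsilon_N+r_N+L_Q\sum_kw_k2^{-k}+\E Z\le Cr_N.
\]

\textbf{Step 3: Control the calibration cutoff.}
Let $H$ be the distribution function of $\widehat\rho(S_1;K_1,\xi_1)$ given the estimation sample, and let $H_n$ be its empirical version on the calibration sample. For $x\in[0,1]$,
\[
H(1+x)=(1-x)p+x\,\gP\{\sB(R)\}\ge1-\alpha-\Delta+x\alpha/2.
\]
Consider the event $F=\{1+\xi_{n+1}\le\widehat q\}$. The inequality defining $F$ is almost surely not an equality. So on $F$ we have $H_n(1+\xi_{n+1})\le(\kappa-1)/n\le1-\alpha+1/n$, and hence
\[
\xi_{n+1}\alpha/2\le\Delta+1/n+\|H_n-H\|_\infty.
\]
The variable $\xi_{n+1}$ is uniform and independent of the right side. The Dvoretzky--Kiefer--Wolfowitz inequality $\sP(\|H_n-H\|_\infty>y)\le2e^{-2ny^2}$ \citep{massart1990} therefore gives
\begin{equation}\label{eq:F}
\sP(F)\le C(r_N+n^{-1/2}).
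\end{equation}
Outside $F$, only the first branch of the score can be accepted, so $\widehat\gA=\gA_{\widehat M,\widehat g}(\min\{\widehat q,q\},t_{K_{n+1}})$. This proves the last assertion of the theorem.

\textbf{Step 4: Combine the bounds.}
If $\widehat q\le2$, then $\widehat\gA\subseteq\sB(R)$. We also have $R\le L$, and $\E t_{K_{n+1}}\le CLr_N$ by \eqref{eq:sums}. From \eqref{eq:VC}--\eqref{eq:F},
\begin{align*}
\E\big[\Leb(\widehat\gA)\one\{\widehat q\le2\}\big]
&\le\gJ(M)+L^d/N+2^dv_dL^{d-1}\E t_{K_{n+1}}+v_dR^d\{\sP(F)+\epsilon_N\}\\
&\le\gJ(M)+CL^d(r_N+n^{-1/2}).
\end{align*}
The left side does not depend on $M$, so we may take the infimum over $\gM_0$.

\textbf{Step 5: Handle scores outside the ball.}
If $\widehat q>2$, then $\widehat\gA=\sB(\widehat q-2)$, and at least $n+1-\kappa=\lfloor(n+1)\alpha\rfloor\ge n\alpha-1$ calibration scores satisfy $\|S_i\|\ge\widehat q-2>R$. On this event,
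\[
\Leb(\widehat\gA)\le\frac{2v_d}{n\alpha}\sum_{i=1}^n\|S_i\|^d\one\{\|S_i\|>R\}.
\]
For each $i$, the event also forces at least $n\alpha-2\ge3n\alpha/4$ of the other $n-1$ scores to lie outside $\sB(R)$. That count is independent of $S_i$ and has mean at most $n\alpha/2$. By Hoeffding's inequality, it reaches $3n\alpha/4$ with probability at most $e^{-n\alpha^2/8}$. Thus $\sP(\widehat q>2)\le e^{-n\alpha^2/8}$ and
\[
\E\big[\Leb(\widehat\gA)\one\{\widehat q>2\}\big]\le\frac{2v_d}{\alpha}\,e^{-n\alpha^2/8}\,\E\big[\|S\|^d\one\{\|S\|>R\}\big].
\]
Since $\Leb\{\widehat\gC(x)\}=\Leb(\widehat\gA)$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's hypercube method with local boundary perturbations, as is usual for level sets \citep{tsybakov1997}. We perturb the potential, so that each level set is also a transport region.

\begin{proof}
\textbf{Step 1: Construct the potentials.}
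Let $f_Q\ge f_->0$ on $\sU$ and $f_Q\le f_+$ on $\{\|u\|\ge q/2\}$. Put $\gamma=(2/3)^df_-/2$, and fix $\Lambda>0$ with $2^df_+/(1+\Lambda)\le\gamma/2$. On $\R^d$ define
\[
g_0(u)=\tfrac12\|u\|^2+\tfrac\Lambda2(\|u\|-q)_+^2.
\]
Its gradient is Lipschitz, and $I\preceq\nabla^2g_0\preceq(1+\Lambda)I$ off $\sS(q)$. The Hessian equals $I$ inside $\sB(q)$ and has determinant at least $1+\Lambda$ outside.

Let $h=c_0\nu^{-1/d}$, where $0<c_0\le q/2$ and $f_+v_dc_0^d\le1/2$. Choose $J\ge ch^{-(d-1)}$ points $u_j=q\theta_j\in\sS(q)$ such that the open balls $B_j$ of radius $h$ about them are disjoint. Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$, and set
\[
b_j(u)=ah\,\ip{u-u_j}{\theta_j}\,\chi(\|u-u_j\|/h).
\]
By scaling, there is $a\in(0,1/4]$, depending only on $\chi$, with $\|\nabla^2b_j\|_{\rm op}\le1/2$. For $\omega\in\{0,1\}^J$, define
\[
g_\omega=g_0+\sum_j\omega_jb_j,\qquad G_\omega=\nabla g_\omega,\qquad\gP_\omega=(G_\omega)_\#\gQ,\qquad A_\omega=G_\omega(\sB(q)).
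\]
We have $\frac12\nabla^2g_0\preceq\nabla^2g_\omega\preceq\frac32\nabla^2g_0$ almost everywhere. So $G_\omega$ is a bi-Lipschitz bijection of $\R^d$, with constants independent of $\nu$ and $\omega$. The law $\gP_\omega$ is supported in $\sB(R_0)$, where $R_0=3(1+\Lambda)/2$. Its oracle region for $M=I$ is $A_\omega$, so $\inf_M\gJ(M)\le\Leb(A_\omega)$, and $\gP_\omega(A_\omega)=1-\alpha$.

\textbf{Step 2: Reduce excess volume to set estimation.}
The density of $\gP_\omega$ satisfies $f_\omega\circ G_\omega=f_Q/\det\nabla^2g_\omega$. Almost everywhere, it is at least $2\gamma$ on $A_\omega$ and at most $\gamma/2$ off $A_\omega$. For every measurable $A$,
\[
\Leb(A)-\Leb(A_\omega)-\frac{\gP_\omega(A)-(1-\alpha)}{\gamma}
=\int(\one_A-\one_{A_\omega})\Big(1-\frac{f_\omega}\gamma\Big)\ge\frac12\Leb(A\triangle A_\omega).
\]
The coverage hypothesis therefore implies
\begin{equation}\label{eq:reduction}
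\E_\omega\Leb(\widetilde\gA)-\Leb(A_\omega)\ge\tfrac12\E_\omega\Leb(\widetilde\gA\triangle A_\omega).
\end{equation}

\textbf{Step 3: Separate the oracle regions.}
Let $W_j\subset B_j$ be the ball of radius $ah/4$ about $u_j+(ah/2)\theta_j$.

Suppose $\omega_j=1$. Then $G_\omega(u)=u+ah\theta_j$ for all $u\in\sB(q)$ with $\|u-u_j\|\le h/2$. Every point of $W_j-ah\theta_j$ is such a $u$, so $W_j\subseteq A_\omega$.

Suppose $\omega_j=0$. Take $z\in W_j$ and $u=(\nabla g_0)^{-1}(z)$. Since $\|z\|>q$, we have $\|u\|>q$. The map $(\nabla g_0)^{-1}$ is $1$-Lipschitz and fixes $u_j$, so $u\in B_j$ and $G_\omega(u)=z$. Injectivity of $G_\omega$ gives $W_j\cap A_\omega=\emptyset$.

\textbf{Step 4: Average over the hypercube.}
Let $\omega$ and $\omega'$ differ only in coordinate $j$. Couple the two samples as $G_\omega(U_i)$ and $G_{\omega'}(U_i)$ with common $U_i\sim\gQ$, and use the same external randomization. The outputs coincide unless some $U_i$ lies in $B_j$, which has probability at most $\nu f_+v_dh^d\le1/2$. By Step 3,
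\[
\E_\omega\Leb\{W_j\cap(\widetilde\gA\triangle A_\omega)\}+\E_{\omega'}\Leb\{W_j\cap(\widetilde\gA\triangle A_{\omega'})\}\ge\tfrac12\Leb(W_j).
\]
Averaging over $\omega$ and summing over $j$ yields
\[
\max_\omega\E_\omega\Leb(\widetilde\gA\triangle A_\omega)\ge\tfrac14Jv_d(ah/4)^d\ge c\nu^{-1/d}.
\]
Together with \eqref{eq:reduction}, this proves the theorem for $R=R_0$. Multiplying scores and potentials by $R/R_0$ gives the general case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}

Let $\pi_M$ be the law of $(V,\nabla g_M(V))$ for $V\sim\gQ$. \citet{mccann1995} shows that weak limits preserve cyclical monotonicity of the support, and that $\pi_M$ is the only coupling of $\gQ$ and $M_\#\gP$ with cyclically monotone support. By tightness, we obtain the following stability property.
\begin{itemize}[leftmargin=2.5em]
\item[(S)] If couplings have cyclically monotone supports and their marginals converge weakly to $\gQ$ and $M_\#\gP$, then they converge weakly to $\pi_M$.
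\end{itemize}
If $z\in\partial g_M(u)$ for two distinct $u$, the convex conjugate of $g_M$ is not differentiable at $z$. Such points form a null set. Since $\gP$ is absolutely continuous, for $0<r<1$ we have almost surely
\begin{equation}\label{eq:rank}
\nabla g_M(V)\in\partial g_M(\sB(r))\iff\|V\|\le r.
\end{equation}

\begin{proof}
Realize the estimation samples as initial segments of one infinite sequence. Almost surely, $\gP_N\to\gP$ weakly. By \eqref{eq:VC} and the Borel--Cantelli lemma, $(M^\star,g_{M^\star})$ is almost surely admissible for all large $N$. Fix such a realization, and normalize all potentials to vanish at the origin. In Steps 1 and 2, we work along an arbitrary subsequence on which $\widehat M$ converges to some $M\in\gM_0$.

\textbf{Step 1: Prove convergence of the potentials.}
Balls determine probability measures on $\R^d$, so by \eqref{eq:admissible} the empirical law of the cloud $\widehat V_{1:N}$ converges weakly to $\gQ$. By (S), the empirical law of the pairs $(\widehat V_i,\widehat MS_i')$ converges to $\pi_M$. For each differentiability point $u$ of $g_M$, the pair $(u,\nabla g_M(u))$ belongs to the support of $\pi_M$. It is therefore a limit of pairs $(u_N,p_N)$ with $p_N\in\partial\widehat g(u_N)$.

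A compact set $\Gamma\subset\sU$ lies in the interior of the convex hull of finitely many differentiability points $u^l$. For some $\epsilon>0$ and all large $N$, the convex hull of the corresponding $u_N^l$ contains the $\epsilon$-neighborhood of $\Gamma$. For $v\in\Gamma$ and $p\in\partial\widehat g(v)$, monotonicity gives
\[
\epsilon\|p\|\le\max_l\ip{p}{u_N^l-v}\le\max_l\ip{p_N^l}{u_N^l-v}\le2\max_l\|p_N^l\|.
\]
So the functions $\widehat g$ are locally equi-Lipschitz. Any locally uniform limit has $\nabla g_M(u)$ as a subgradient at almost every $u$, and hence equals $g_M$. Thus $\widehat g\to g_M$ locally uniformly on $\sU$.

\textbf{Step 2: Identify the limiting metric.}
Fix $s\in\sB(R)$ and $0<r<1$. We claim that, for all large $N$ and all small $t\ge0$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item if $Ms\notin\partial g_M(\sB(r))$, then $s\notin\gA_{\widehat M,\widehat g}(r,t)$;
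\item if $Ms\in\partial g_M(\sB(r))\setminus\partial g_M(\sS(r))$, then $s\in\gA_{\widehat M,\widehat g}(r,t)$.
\end{enumerate}
Put $\ell=\ip{Ms}{\cdot}-g_M$. In case (a), $\ell$ exceeds $\max_{\sB(r)}\ell$ somewhere in $\sU$. In case (b), it exceeds $\max_{\sS(r)}\ell$ somewhere inside $\sB(r)$. Both strict inequalities pass to the concave function $\ip{\widehat Ms}{\cdot}-\widehat g^{\,t}$. In case (a) this function has no global maximizer in $\sB(r)$. In case (b) it has a local, hence global, maximizer inside $\sB(r)$. This proves the claim.

By (b) with $r=q$, Assumption~\ref{ass:ident}(ii), Fatou's lemma and \eqref{eq:estimator},
\[
\gJ(M)\le\liminf\Leb\{\gA_{\widehat M,\widehat g}(q,0)\}\le\gJ(M^\star).
\]
Hence $M=M^\star$. As $\gM_0$ is compact, $\widehat M\to M^\star$ almost surely, and bounded convergence proves (i). From here on $M=M^\star$, and (a) and (b) hold along the whole sequence.

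\textbf{Step 3: Prove agreement of the split set.}
By \eqref{eq:sums}, the random ridge level tends to zero in probability. For $0<r<q$, statement (a), dominated convergence and \eqref{eq:rank} show that almost surely
\[
\limsup_N H(r)=\limsup_N\sum_kw_k\gP\{\gA_{\widehat M,\widehat g}(r,t_k)\}\le F_Q(r)<1-\alpha.
\]
Since $\widehat q\le r$ implies $H_n(r)\ge1-\alpha$, we get $\sP(\widehat q\le r)\to0$. Together with \eqref{eq:F}, this shows that for each such $r$, with probability tending to one,
\begin{equation}\label{eq:between}
\gA_{\widehat M,\widehat g}(r,t_{K_{n+1}})\subseteq\widehat\gA\subseteq\gA_{\widehat M,\widehat g}(q,t_{K_{n+1}})\subseteq\sB(R).
\end{equation}
Let $\mathcal Z=M^{-1}\partial g_M(\sS(q))$, a null set. For $s\in\gA_M\setminus\mathcal Z$, the maximizers of $\ell$ form a compact convex subset of the interior of $\sB(q)$. So (b) applies with some $r<q$. For $s\in\sB(R)\setminus\gA_M$, statement (a) applies with $r=q$. By \eqref{eq:between},
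\[
\sP(s\in\widehat\gA\triangle\gA_M)\to0\qquad\text{for every }s\notin\mathcal Z.
\]
Integrating against $\gP$ proves the first part of (ii). Integrating against Lebesgue measure on $\sB(R)$, and using the last inclusion in \eqref{eq:between}, proves the second.

\textbf{Step 4: Prove agreement of the assignment set.}
Let $\sigma$ be the optimal assignment at the true response. As in \citet{zhang2026}, exchangeability and equivariance show that the probability in (iii) is the expected fraction of indices $i\le n+1$ on which the assignment rule and the oracle rule disagree.

The pairs $(U_{\sigma(i)},\widehat MS_i)$ are cyclically monotone. By (S) and $\widehat M\to M$, the empirical law of $(U_{\sigma(i)},S_i)$ converges weakly, almost surely, to the law of $(V,G_M(V))$. The empirical quantile of the $\|U_i\|$ tends to $q$. For each small $\epsilon>0$, the disagreeing pairs thus eventually lie in the closed set
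\[
\{(u,s):\|u\|\ge q-\epsilon,\ s\in\gA_M\}\ \cup\ \{(u,s):\|u\|\le q+\epsilon,\ s\notin\operatorname{int}\gA_M\}.
\]
The strict inequality used for (b) persists under small changes of $s$, so the boundary of $\gA_M$ lies in the null set $\mathcal Z$. By \eqref{eq:rank}, the limit law gives the displayed set mass at most $F_Q(q+\epsilon)-F_Q(q-\epsilon)$. Applying the portmanteau theorem and letting $\epsilon\downarrow0$, the fraction of disagreements tends to zero almost surely. Bounded convergence proves (iii).
\end{proof}

\end{document}
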